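# The Exact Exponent of Online Reinforcement Learning under Coverability and Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is given a function class containing the optimal action-value function, in an environment where one unknown distribution covers every policy. How many episodes does it need? With resets to previously visited states, polynomially many suffice. Without resets, published results leave a gap between polynomial and $A^H$, where $H$ is the horizon and $A$ the number of actions. We show that, for coverability $C$ and accuracy $\varepsilon$, the minimax number of episodes is

$$\exp\!\Big((\sqrt2+o(1))\sqrt{H\,\log A\,\log(C/\varepsilon)}\Big)$$

for classes of polynomial log-cardinality, whenever $\log(AH)\ll\log(C/\varepsilon)\ll H\log A$. The same exponent holds up to constant factors once $C/\varepsilon$ exceeds a fixed polynomial in $AH$. The upper bound uses a relay policy, which passes control to the most optimistic of a growing number of sampled candidates. The lower bound uses an environment in which a false candidate looks exactly like the true one until it is followed for a whole block of steps or survives the episode. The two bounds agree in the leading constant of the exponent.

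## 1 Introduction

Guarantees for reinforcement learning with function approximation usually combine two assumptions. One limits how many different state distributions an agent can produce. The other says what the function class can represent. Coverability is a general assumption of the first kind, and realizability of $Q^\star$ is the most basic one of the second. The known polynomial guarantees under coverability, however, all require something more, such as Bellman completeness, a realizable class of density ratios, or a simulator that returns to earlier states.

We study the problem with none of these additions. The learner runs episodes from the initial distribution and knows only that its class contains $Q^\star$ and that coverability is bounded. We determine the exponent of the resulting sample complexity.

Our first contribution is an algorithm that is subexponential in the horizon. It divides the episode into blocks. At the start of each block it samples candidate value functions and follows the one that promises most at the current state. If the sample sizes grow geometrically, coverability ensures that a change of candidate rarely lowers the promise. Candidates therefore need to be tested on only one block at a time.

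Our second contribution is a matching lower bound. Ordinary combination locks do not give one. If the state displays the progress of many independent locks, it remembers the whole action sequence, and coverability is exponential. We construct locks that remember only a short window of actions and can be entered by luck. Rare wildcards and a hidden checksum make lucky entry exactly uninformative about which lock is real.

Both arguments lead to block lengths that decrease linearly over the episode. This common schedule produces the constant $\sqrt2$.

## 2 Problem formulation

### 2.1 Episodic model

An episodic Markov decision process (MDP) has a finite state space $\mathcal X$, a set of $A\ge2$ actions, and horizon $H$. An episode is a sequence $(x_h,a_h,r_h)_{h\le H}$ with $r_h\ge0$ and $\sum_h r_h\le1$. The initial distribution, transitions, and reward distributions are unknown. Policies may be randomized and history dependent. Write $J(\pi)$ for the expected total reward, $J^\star$ for its maximum, and $d_h^\pi$ for the occupancy distribution at step $h$. Logarithms are natural.

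**Definition 2.1 (Coverability; Xie et al., 2023).** The coverability of an MDP is

$$C_{\rm cov}=\max_h\ \inf_{\mu}\ \sup_\pi\Big\|\frac{d_h^\pi}{\mu}\Big\|_\infty=A\cdot\max_h\sum_{x}\sup_\pi d_h^\pi(x),\tag{1}$$

where $\mu$ ranges over distributions on state-action pairs.

The second expression follows by taking $\mu(x,a)$ proportional to $\sup_\pi d_h^\pi(x,a)=\sup_\pi d_h^\pi(x)$.

The learner is given a finite class $\mathcal Q$ of functions $f=(f_h)_{h\le H}$, with $f_h(x,a)\in[0,1]$. The class is *realizable* if it contains the optimal action-value function $Q^\star$. Let $V_h^f(x)=\max_a f_h(x,a)$ and $V^f_{H+1}=0$. Let $\pi^f$ be a deterministic greedy policy for $f$.

### 2.2 Minimax episode complexity

**Definition 2.2 (Episode complexity).** $\mathsf N=\mathsf N(H,A,C,\varepsilon,B)$ is the least $N$ with the following property. For every state space and every class with $\log|\mathcal Q|\le B$, some learner runs $N$ episodes and returns a policy $\widehat\pi$ with
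$$\mathbb E[J^\star-J(\widehat\pi)]\le\varepsilon$$
in every MDP that satisfies $Q^\star\in\mathcal Q$ and $C_{\rm cov}\le C$.

Throughout, put
$$\Lambda=H\log A,\qquad K=C/\varepsilon .$$

**Theorem 2.3 (Exact exponent).** Let $C\ge2A$, $\varepsilon\le1/8$, and $2\Lambda\le B\le K$.

1. There are absolute constants $c_0,c_1,c_2>0$ such that, if $(AH)^{c_0}\le K\le A^H$, then
$$c_1\sqrt{\Lambda\log K}\le\log\mathsf N\le c_2\sqrt{\Lambda\log K}.$$
2. Along any sequence of parameters with $\log(AH)=o(\log K)$ and $\log K=o(\Lambda)$,
$$\log\mathsf N=(1+o(1))\sqrt{2\Lambda\log K}.$$

For example, with two actions, coverability $4$, and accuracy $H^{-c}$ for a large constant $c$, the complexity is $\exp(\Theta(\sqrt{H\log H}))$. The same holds with constant accuracy and coverability $H^c$.

The theorem follows from the nonasymptotic bounds of the next two sections. All proofs are in Appendix A.

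## 3 Relay upper bound

### 3.1 Passing control between candidates

Split the horizon into $k$ blocks at times $1=t_1<\dots<t_{k+1}=H+1$, with lengths $h_b=t_{b+1}-t_b$. Set
$$G=\Big\lceil\frac{2HC}{A\varepsilon}\Big\rceil,\qquad m_b=G^{\,b-1}.$$

**Definition 3.1 (Relay policy).** Let $\nu$ be a distribution on $\mathcal Q$. At time $t_b$, the relay policy $\pi_\nu$ draws $m_b$ fresh independent candidates from $\nu$. It selects the first draw $f^{(b)}$ that maximizes $V^f_{t_b}(x_{t_b})$ and follows its greedy policy throughout block $b$.

**Lemma 3.2 (Handoff bound).** If $C_{\rm cov}\le C$, then for every $\nu$ and every $b<k$, at time $t=t_{b+1}$,
$$\Pr{}^{\pi_\nu}\Big(V_t^{f^{(b+1)}}(x_t)<V_t^{f^{(b)}}(x_t)\Big)\le\frac{\varepsilon}{2H}.$$

The lemma does not require any candidate to be accurate. Accuracy enters only through the block residuals
$$D_b(f)=V^f_{t_b}(x_{t_b})-\sum_{h=t_b}^{t_{b+1}-1}r_h-V^f_{t_{b+1}}(x_{t_{b+1}}).$$

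### 3.2 Learning the sampling distribution

For $\nu$ with full support, define
$$w_b(f\mid x)=\frac{\Pr(f^{(b)}=f\mid x_{t_b}=x)}{\nu(f)}.$$
The learner can compute these weights from $\nu$ and $\mathcal Q$. They satisfy
$$0\le w_b(f\mid x)\le m_b,\qquad\sum_f\nu(f)\,w_b(f\mid x)=1.\tag{2}$$
Put $W=\max_b m_bA^{h_b}$ and $\lambda=\varepsilon/(40k^2W)$.

**Algorithm 1 (Relay learner).** Let $\nu_1$ be uniform on $\mathcal Q$. In episode $\tau=1,\dots,N$:

1. Draw $b$ uniformly from $\{1,\dots,k\}$.
2. Run $\pi_{\nu_\tau}$ until time $t_b$, and then play uniformly random actions.
3. For each $f$, let $I(f)$ indicate that every action in block $b$ agreed with $\pi^f$. With $w_b$ computed from $\nu_\tau$, set
$$\ell_\tau(f)=-V_1^f(x_1)+k\,w_b(f\mid x_{t_b})\,A^{h_b}\,I(f)\,D_b(f).$$
4. Update $\nu_{\tau+1}(f)\propto\nu_\tau(f)\,e^{-\lambda\ell_\tau(f)}$.

Return $\pi_{\nu_\tau}$ for a uniformly random $\tau\le N$.

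**Theorem 3.3 (Relay guarantee).** Let $\varepsilon\le1$ and $B\ge1$. Suppose $Q^\star\in\mathcal Q$, $\log|\mathcal Q|\le B$, and $C_{\rm cov}\le C$. Algorithm 1 has expected suboptimality at most $\varepsilon$ whenever $N\ge160k^2WB/\varepsilon^2$. With a suitable choice of blocks,
$$\mathsf N\le\Big\lceil\frac{160H^2AG\,B}{\varepsilon^2}\,\exp\!\big(\sqrt{2\Lambda\log G}\big)\Big\rceil .$$

Block $b$ costs $G^{b-1}$ for selecting a candidate and $A^{h_b}$ for testing it. Equalizing these products makes later blocks shorter.

## 4 Hard instance construction

### 4.1 Words, tickets, and checksums

Fix positive integers $s,d,k$. A *round* consists of $s$ consecutive steps, whose actions spell one of $R=A^s$ *words*. One word is designated *quit*. Rounds are grouped into $k$ blocks, and block $b$ has $d(k-b+1)$ rounds. There are $T=dk(k+1)/2$ rounds in all, and we require $sT\le H$.

Let $q=4H$. A *ticket* is drawn uniformly from a set consisting of the $R-1$ non-quit words and $q-1$ *wildcards*. Each ticket has a label in $\mathbb Z_q$. Words have label $0$, and the wildcards have labels $1,\dots,q-1$. A non-quit word *matches* a ticket if the ticket is that word or a wildcard. A fixed non-quit word thus matches a random ticket with probability
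$$p=\frac{q}{R+q-2}\le\frac{4H}{R},$$
and **conditional on a match, the label is uniform on $\mathbb Z_q$.**

There are $n$ *tracks*, each of which receives an independent ticket in every round. Track $i$ carries three variables.

- Its *level* $z_i\in\{0,\dots,d\}$ starts at $d$. A match changes it to $\min(z_i+1,d)$, and a mismatch resets it to $0$. The track's ticket is displayed at the start of a round exactly when $z_i=d$.
- Its *checksum* $\sigma_i\in\mathbb Z_q^d$ is zero at the start of each block. In round $t$, the ticket's label is added to coordinate $t\bmod d$.
- Its *activity* $\alpha_i\in\{0,1\}$ starts at $1$. At the end of a block, the track becomes permanently inactive if some coordinate of its checksum is zero.

Quitting in round $t$ pays $u_t=(T+1-t)p$ and moves to an absorbing zero-reward state $\bot$. The process also moves to $\bot$ after round $T$. We call this the *reference process* $\mathsf P_0$.

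The *planted process* $\mathsf P_j$ differs in two ways.

1. If track $j$ finishes a block at level $d$, its activity test uses a fresh uniform vector in $\mathbb Z_q^d$ in place of $\sigma_j$.
2. If the agent has not quit and track $j$ is active and at level $d$ after the last test, the last step of round $T$ pays reward $1$.

Wildcards are rare, so a typical track soon becomes inactive. In contrast, an agent that always matches the displayed ticket of the planted track is likely to keep it active.

### 4.2 Embedding in an MDP

A Markov state must contain the checksums, so we store them under one-time pads. Fix a large integer $M$ and tables $P_t:\{1,\dots,M\}\to\mathbb Z_q^{n\times d}$. At the start of round $t$, draw a fresh uniform index $\omega\le M$. The state during that round consists of:

- all levels, activities, and displayed tickets;
- the part of the current word already played;
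- the pair $(\omega,\ \sigma+P_t(\omega))$, where $\sigma$ lists the checksums at the start of the round.

Undisplayed tickets are drawn when the word is completed. For fixed tables the state determines $\sigma$, so the dynamics of $\mathsf P_j$ are Markov in this state.

The MDP $\mathcal M_{j,P}$ enters this process with probability $8\varepsilon$ and otherwise starts in $\bot$. Assume from now on that $R\ge16H^2$, and put
$$\theta=\frac{4H^2}{R}\le\frac14,\qquad\eta=(k+1)\,\theta^{dk}.$$
Note that $p\le Tp=u_1\le\theta$.

**Lemma 4.1 (Realizability and coverability).** The optimal action-value function of $\mathcal M_{j,P}$ is a function $Q^j$ that does not depend on $P$. Moreover,
$$J^\star\ge6\varepsilon,\qquad C_{\rm cov}\le A\,(1+16\varepsilon R^{d+1}).$$

Hence $\mathcal Q=\{Q^1,\dots,Q^n\}$ is realizable for the whole family.

### 4.3 Stopped-record lower bound

The *public record* lists, for each round in order, the displayed tickets, the word, the match indicators, the updated activities, and the reward. Track $j$ is *exposed* in an episode if either of the following occurs:

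- it is active at the start of some block and matches in every round of that block;
- it is active after the last block.

**Lemma 4.2 (Equality until exposure).** Consider any adaptive learner that observes public records over several episodes. The record stopped at the first exposure of track $j$ has the same law under $\mathsf P_j$ and $\mathsf P_0$.

**Lemma 4.3 (Exposure is rare).** Under $\mathsf P_0$, every policy exposes at most $\Lambda+2n\eta$ tracks per episode in expectation.

**Theorem 4.4 (Lower bound).** Let $C\ge2A$, $\varepsilon\le1/8$, and $B\ge2\Lambda$. Suppose positive integers $s,d,k$ and $R=A^s$ satisfy
$$R\ge16H^2,\qquad 32A\,R^{d+1}\le K,\qquad\frac{k(k+1)}2\,d\log R\le\Lambda.\tag{3}$$
Then
$$\mathsf N+1>\frac1{15(k+1)}\Big(\frac{R}{4H^2}\Big)^{dk}.$$

## 5 Related work

Xie et al. (2023) introduced coverability and proved polynomial online guarantees under Bellman completeness. Amortila et al. (2024) replaced completeness with realizability of $Q^\star$ and of density ratios. Mhammedi et al. (2024) showed that $Q^\star$-realizability alone gives polynomial sample complexity when the learner can reset to visited states. These are the closest results, and they leave open the case with realizability alone and no resets. Our coverability calculation adapts the argument of Xie et al. for exogenous block MDPs.

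Importance weighting of uniformly random trajectories gives a bound of order $A^H\log|\mathcal Q|/\varepsilon^2$ (Kearns et al., 1999). Without a structural condition, exponential dependence on the horizon is necessary even under realizability (Krishnamurthy et al., 2016), but those instances have exponential coverability. Algorithm 1 uses importance-weighted exponential weights (Auer et al., 2002) and an optimistic loss term as in Feel-Good Thompson sampling (Zhang, 2022). Its new ingredient is the relay and its handoff bound.

Foster et al. (2022) proved that coverage and realizability do not suffice offline. We use their idea of concealing a latent variable in a very large, randomly labeled state space. Jia et al. (2024) and Liu et al. (2026) give offline lower bounds with trajectory data. These arguments restrict the data distribution, whereas an online learner may execute any policy.

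For learning from a policy class, Jia et al. (2023) separate online from generative access. Li (2026) obtains an $\exp(\Theta(\sqrt H))$ rate for policy learning with an exploratory reset distribution under pushforward concentrability. That setting differs from ours in both the access model and the coverage condition.

## 6 Limitations

The bounds match only when $C/\varepsilon$ is at least a fixed polynomial in $AH$, and the leading constant requires it to be superpolynomial. We do not determine the rate when both $C$ and $\varepsilon$ are constant, although Theorem 3.3 still applies there.

Coverability is taken over all policies, as in Mhammedi et al. (2024). The algorithm enumerates $\mathcal Q$, so its guarantee is statistical. The lower bound does not apply to exogenous block MDPs, because the activity of the planted track can depend on the uncontrolled checksums.

## 7 Conclusion

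Under coverability and $Q^\star$-realizability, the logarithm of the online sample complexity is asymptotic to $\sqrt{2H\log A\log(C/\varepsilon)}$ over a wide range of parameters. Coverability therefore gives a square-root saving in the exponent over trajectory-level importance weighting, and no algorithm can save more without further assumptions or access. The rate at constant coverability and constant accuracy remains open.

## References

- Amortila, P., Foster, D. J., Jiang, N., Sekhari, A., and Xie, T. (2024). Harnessing density ratios for online reinforcement learning. arXiv:2401.09681.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
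- Jia, Z., Li, G., Rakhlin, A., Sekhari, A., and Srebro, N. (2023). When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Kearns, M., Mansour, Y., and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Krishnamurthy, A., Agarwal, A., and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Li, G. (2026). The sample complexity of policy learning with $\mu$-resets. Preprint (cited from memory).
- Liu, H., Snyder, B., and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- Mhammedi, Z., Foster, D. J., and Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
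- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. (2023). The role of coverage in online reinforcement learning. *ICLR*. arXiv:2210.04157.
- Zhang, T. (2022). Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*.

## Appendix A. Proofs

### A.1 Proof of the handoff bound

Make the draws for all blocks before the episode begins, and let $t=t_{b+1}$. For a fixed state $x$, let $E_x$ be the event that the largest value $V_t^f(x)$ among the draws for block $b$ strictly exceeds the largest among the draws for block $b+1$. These $m_b+m_{b+1}$ draws are exchangeable, so
$$\Pr(E_x)\le\frac{m_b}{m_b+m_{b+1}}\le\frac1G .$$

The event in the lemma implies $E_{x_t}$. Conditional on all the draws, each $E_x$ is determined and the relay is a fixed policy. It therefore reaches $x$ with conditional probability at most $\sup_\pi d_t^\pi(x)$. By (1),
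$$\Pr(E_{x_t})\le\sum_x\Pr(E_x)\,\sup_\pi d_t^\pi(x)\le\frac{C}{AG}\le\frac{\varepsilon}{2H}.\qquad\square$$

### A.2 Proof of the relay guarantee

Fix an episode $\tau$ and condition on the earlier episodes. Write $\nu=\nu_\tau$, $\ell=\ell_\tau$, and $\langle\nu,\ell\rangle=\sum_f\nu(f)\ell(f)$.

**Expected losses.** Let $e_b(f,x)$ be the mean of $D_b(f)$ when $\pi^f$ is run from $x_{t_b}=x$. Under uniform actions in block $b$,
$$\mathbb E[A^{h_b}I(f)D_b(f)\mid x_{t_b}=x]=e_b(f,x),\qquad\mathbb E[I(f)\mid x_{t_b}=x]=A^{-h_b}.\tag{4}$$
The Bellman equations give $e_b(Q^\star,x)=0$. Thus $\mathbb E\,\ell(Q^\star)=-J^\star$.

In the relay, $f^{(b)}$ has conditional law $\nu(f)w_b(f\mid x_{t_b})$. Since $m_1=1$, the candidate $f^{(1)}$ has law $\nu$ and is independent of $x_1$. Averaging over $b$ and using (4),
$$\mathbb E\langle\nu,\ell\rangle=\mathbb E^{\pi_\nu}\Big[-V_1^{f^{(1)}}(x_1)+\sum_{b=1}^kD_b(f^{(b)})\Big].$$
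Collecting the terms at each block boundary, the right side equals
$$-J(\pi_\nu)+\sum_{b<k}\mathbb E^{\pi_\nu}\Big[V_{t_{b+1}}^{f^{(b+1)}}(x_{t_{b+1}})-V_{t_{b+1}}^{f^{(b)}}(x_{t_{b+1}})\Big].$$
Values lie in $[0,1]$, so Lemma 3.2 bounds each summand below by $-\varepsilon/(2H)$. Since $k\le H$,
$$J^\star-J(\pi_\nu)\le\mathbb E\big[\langle\nu,\ell\rangle-\ell(Q^\star)\big]+\frac\varepsilon2.\tag{5}$$

**Second moments.** We have $|D_b(f)|\le2$, so $|\ell(f)|\le1+2kW$ and $\lambda|\ell(f)|\le1$. By (2) and (4),
$$\mathbb E\langle\nu,\ell^2\rangle\le2+8k^2\,\mathbb E\Big[A^{h_b}\sum_f\nu(f)\,w_b(f\mid x_{t_b})^2\Big]\le10k^2W.\tag{6}$$

**Exponential weights.** Let $Z_\tau=\sum_f\exp(-\lambda\sum_{i<\tau}\ell_i(f))$. The inequality $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, gives
$$\log(Z_{\tau+1}/Z_\tau)\le-\lambda\langle\nu_\tau,\ell_\tau\rangle+\lambda^2\langle\nu_\tau,\ell_\tau^2\rangle .$$
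Sum over $\tau$, use $Z_1=|\mathcal Q|$, and bound $Z_{N+1}$ below by its $Q^\star$ term. This yields
$$\sum_{\tau\le N}\big(\langle\nu_\tau,\ell_\tau\rangle-\ell_\tau(Q^\star)\big)\le\frac B\lambda+\lambda\sum_{\tau\le N}\langle\nu_\tau,\ell_\tau^2\rangle .$$
By (5) and (6), the expected suboptimality is at most
$$\frac\varepsilon2+\frac{B}{\lambda N}+10\lambda k^2W\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4 .$$

**Block lengths.** Let $k_0=\lceil\sqrt{2\Lambda/\log G}\rceil$ and
$$h_b=\Big\lceil\frac{(k_0-b+1)\log G}{\log A}\Big\rceil,\qquad b\le k_0 .$$
These lengths sum to at least $k_0^2\log G/(2\log A)\ge H$. Truncate the sequence at total length $H$, leaving $k\le H$ nonempty blocks. Every block satisfies
$$m_bA^{h_b}\le A\,G^{k_0}\le AG\exp\!\big(\sqrt{2\Lambda\log G}\big),$$
which gives the stated bound. $\square$

### A.3 Proof of realizability and coverability

**Optimal values.** Call a state at the start of a round *good* if $\alpha_j=1$ and $z_j=d$. Let $\kappa_t=(1-1/q)^d$ if round $t$ ends a block, and $\kappa_t=1$ otherwise. If a non-quit word is played in round $t$, the next such state is good with probability
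$$g=\kappa_t\,\alpha_j\cdot\begin{cases}\mathbf 1\{\text{the word matches the displayed ticket of }j\},&z_j=d,\\ p,&z_j=d-1,\\ 0,&z_j<d-1.\end{cases}$$
The checksums do not appear, because a block that ends with $z_j=d$ uses a fresh vector for track $j$.

Regard the final reward as the value at the start of round $T+1$. It is $v_{T+1}=1$ at good states and $u_{T+1}=0$ elsewhere. We show by backward induction that the optimal value at the start of round $t$ is a constant $v_t\in[u_t,1]$ at good states, and is $u_t$ at all other states except $\bot$.

Assume this for $t+1$. In round $t$, quitting has value $u_t$, and a non-quit word has value
$$u_{t+1}+g\,(v_{t+1}-u_{t+1}).\tag{7}$$
At a state that is not good we have $g\le p$. Then (7) is at most $u_{t+1}+p=u_t$, so the optimal value is $u_t$. At a good state, some word matches the displayed ticket, so the optimal value is
$$v_t=\max\{u_t,\ u_{t+1}+\kappa_t(v_{t+1}-u_{t+1})\}\in[u_t,1].$$
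This completes the induction.

Within a round, $Q^\star(x,a)$ is the largest value of a word that extends the current prefix followed by $a$. By (7), it depends only on the time, the prefix, $a$, $\alpha_j$, $z_j$, and the displayed ticket of $j$. In particular it does not depend on $P$.

Also $v_t\ge\kappa_tv_{t+1}$ and $dk\le T\le H$. Hence $v_1\ge(1-1/q)^{dk}\ge3/4$, and $J^\star=8\varepsilon v_1\ge6\varepsilon$.

**Coverability.** Draw all tickets and pad indices in advance, and call this collection $\xi$. Its law does not depend on the policy. It determines all checksums and the activities of all tracks other than $j$.

Given $\xi$, the levels and displayed tickets are determined by the last $d$ words. A state other than $\bot$ at step $h$ is therefore determined by $\xi$, those words, the current prefix, and $\alpha_j$. It lies in a set $\mathcal X_h(\xi)$ of size at most $2R^{d+1}$ that does not depend on the policy. Thus $d_h^\pi(x)\le8\varepsilon\Pr(x\in\mathcal X_h(\xi))$ for $x\ne\bot$, and
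$$\sum_x\sup_\pi d_h^\pi(x)\le1+16\varepsilon R^{d+1}.$$
Now apply (1). $\square$

### A.4 Proof of equality until exposure

Fix a public record in which track $j$ has not been exposed. It suffices to show that the next entry has the same conditional law in both processes.

Before a block's activity test, the record constrains each ticket drawn in that block separately. The ticket was displayed, or is known to match a given word, or is known not to match it. Words depend only on the preceding record and the learner's own randomness. Earlier activity tests do not involve these tickets. In both processes, therefore, the tickets of the block are conditionally independent, and each is uniform on the set allowed by its constraint.

The processes follow the same rules except at the final reward and at activity tests in which track $j$ is active and at level $d$. The final reward is zero in both unless $j$ has been exposed.

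Consider such an activity test. Since $j$ is active and not exposed, it mismatched in some round of the block. Its level was $0$ after the last mismatch and is now $d$. Hence the $d$ rounds following that mismatch lie in the block and were all matches. They began at levels $0,\dots,d-1$, so their tickets were not displayed.

Conditional on the record, the labels of these $d$ tickets are independent and uniform on $\mathbb Z_q$, and are independent of the other tickets. The rounds are consecutive, so they contribute one label to each coordinate of $\sigma_j$. Thus $\sigma_j$ is conditionally uniform on $\mathbb Z_q^d$ and independent of the other tracks' checksums. Replacing it with a fresh uniform vector leaves the conditional law of the updated activities unchanged. $\square$

### A.5 Proof that exposure is rare

Draw all tickets of the episode in advance. For a fixed sequence $\mathbf a$ of $T$ non-quit words, let $Y(\mathbf a)$ be the number of tracks that it exposes.

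A track survives a block only if each of the $d$ residue classes of rounds contains a wildcard. The classes use independent tickets, and each contains a wildcard with probability at most $Tp\le\theta$. A track therefore survives a block with probability at most $\theta^d$.

It matches throughout block $b$ with probability $p^{d(k-b+1)}\le\theta^{d(k-b+1)}$, independently of earlier blocks. Its exposure probability is thus at most
$$\sum_{b=1}^k\theta^{d(b-1)}\,\theta^{d(k-b+1)}+\theta^{dk}=\eta .$$

For fixed $\mathbf a$ the tracks are independent, so $\mathbb E\,e^{Y(\mathbf a)}\le e^{(e-1)n\eta}$. There are at most $R^T\le e^\Lambda$ sequences. By Jensen's inequality,
$$\mathbb E\max_{\mathbf a}Y(\mathbf a)\le\log\sum_{\mathbf a}\mathbb E\,e^{Y(\mathbf a)}\le\Lambda+2n\eta .$$
The non-quit words played by an adaptive policy form a prefix of some $\mathbf a$. The policy therefore exposes at most $\max_{\mathbf a}Y(\mathbf a)$ tracks. $\square$

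### A.6 Proof of the lower bound

Suppose a learner uses $N$ episodes with $N+1\le1/(15\eta)$. We show that it fails on some $\mathcal M_{j,P}$. Take
$$n=\lceil\Lambda/\eta\rceil,\qquad M\ge20T/\eta^2 .$$

**The family is admissible.** The last condition in (3) says $sT\le H$. It also gives $1/\eta\le R^{dk}\le e^\Lambda$, so
$$n\le(\Lambda+1)e^\Lambda\le e^{2\Lambda}\le e^B .$$
By Lemma 4.1 and (3), the class $\{Q^1,\dots,Q^n\}$ is realizable, and $C_{\rm cov}\le A+C/2\le C$.

**The pads reveal nothing.** Draw $j$ uniformly, and draw all table entries independently and uniformly. After training, run the returned policy $\widehat\pi$ for one more episode, conditioned on not starting in $\bot$.

Until a pair $(t,\omega)$ repeats, each masked checksum uses a fresh table entry. It is then uniform and independent of the underlying process and of all earlier observations. The $N+1$ episodes can therefore be coupled with an ideal interaction in which the masked fields are independent noise. The coupling fails with probability at most $T(N+1)^2/M\le1/20$.

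In the ideal interaction, the indices and the noise can be treated as the learner's own randomness. Everything else it sees is part of the public record of $\mathsf P_j$.

**The planted track is rarely exposed.** By Lemma 4.2, the probability that $j$ is exposed during the $N+1$ episodes is the same under $\mathsf P_j$ as under $\mathsf P_0$. The latter process does not depend on $j$. Applying Lemma 4.3 to each episode and averaging over $j$ bounds this probability by
$$(N+1)\Big(\frac\Lambda n+2\eta\Big)\le3(N+1)\eta\le\frac15 .$$

Unless $j$ is exposed, the reward in the extra episode is at most $u_1\le1/4$. Hence
$$\mathbb E\,J(\widehat\pi)\le8\varepsilon\Big(\frac14+\frac15+\frac1{20}\Big)=4\varepsilon .$$
Since $J^\star\ge6\varepsilon$, some fixed pair $(j,P)$ has expected suboptimality at least $2\varepsilon$. Therefore $\mathsf N+1>1/(15\eta)$, which is the stated bound. $\square$

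### A.7 Proof of the exact exponent theorem

**Upper bounds.** In both parts, $A$, $H$, $B$, and $1/\varepsilon$ are at most $K$, and $G\le2HK$. Theorem 3.3 gives
$$\log\mathsf N\le\sqrt{2\Lambda\log(2HK)}+O(\log K).$$
In part 1 this is $O(\sqrt{\Lambda\log K})$, because $\log K\le\Lambda$. In part 2 it is $(1+o(1))\sqrt{2\Lambda\log K}$.

**Lower bounds.** Given a power $R$ of $A$, set
$$d=\Big\lfloor\frac{\log(K/(32A))}{\log R}\Big\rfloor-1,$$
and let $k$ be the largest integer with $k(k+1)/2\le\Lambda/(d\log R)$. When $d\ge1$, the last two conditions of (3) hold. Also $1\le k\le H$, because $\log A\le d\log R\le\log K\le\Lambda$.

For part 1, let $R$ be the least power of $A$ that is at least $16H^4$. Then $R\le16AH^4$ and $R/(4H^2)\ge\sqrt R$. For $c_0$ large enough,
$$d\log R\ge\log K-\log(32AR^2)\ge\tfrac12\log K,$$
and in particular $d\ge1$. Maximality of $k$ gives $3k^2\ge(k+1)(k+2)/2>\Lambda/(d\log R)$. Theorem 4.4 yields
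$$\log(\mathsf N+1)\ge\tfrac12\,kd\log R-\log(30H)\ge\sqrt{\Lambda\log K/24}-\log(30H).$$
Since $\sqrt{\Lambda\log K}\ge\log K\ge c_0\log(AH)$, part 1 follows for large $c_0$.

For part 2, let $R$ be the least power of $A$ with $\log R\ge\sqrt{\log(AH)\log K}$. Then $\log(AH)=o(\log R)$ and $\log R=o(\log K)$. In particular, $R\ge16H^2$ and $d\ge1$ eventually. Moreover,
$$d\log R=(1-o(1))\log K,\qquad k=(1+o(1))\sqrt{2\Lambda/\log K},$$
where the second relation uses $\Lambda/\log K\to\infty$. Theorem 4.4 now gives
$$\log(\mathsf N+1)\ge kd\big(\log R-\log(4H^2)\big)-\log(30H)=(1-o(1))\sqrt{2\Lambda\log K}.\qquad\square$$
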